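# Single-Run Optimization of Closed Queueing Networks by Perturbation Analysis: A Central Limit Theorem and the Cost of Many Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the "perturbation analysis Robbins-Monro single run" (PARMSR) algorithm for trading throughput against service cost in a closed network with $K$ single-server nodes, $m$ customers, and one parameter per node. The nodes have comparable visit rates and costs, the service times have Lipschitz hazard rates bounded above and below, and the optimum is interior and nondegenerate. We prove a central limit theorem whose covariance does not depend on the update frequency, and then show that this covariance deteriorates as the network grows.

With exponential service and utilizations bounded away from one, the limiting variance constant per parameter is at least of order $mK$, whatever the topology and the gain matrix. This order is attained. The constant for estimating a mean service time is only of order $K$. For general service times, an analogous bound holds for the error in the optimality equations, in cyclic networks with utilizations bounded away from one and in lightly loaded networks with dispersed routing. Finally, for lightly loaded exponential networks with dense routing, an algorithm that periodically discards its perturbations has mean square error $O(K/N)$ per parameter, up to logarithmic factors, after $N$ service completions.

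**Résumé.** Pour un réseau fermé de $K$ stations comparables et $m$ clients, nous démontrons, sous des hypothèses de régularité, un théorème de la limite centrale pour l'algorithme PARMSR. Si les services sont exponentiels et les taux d'utilisation éloignés de 1, la constante de variance par paramètre est au moins d'ordre $mK$. À faible charge et avec un routage dense, une variante à mémoire courte atteint l'ordre $K$, à des facteurs logarithmiques près.

**Key words.** perturbation analysis, stochastic approximation, closed queueing networks, central limit theorems, time reversal

**AMS subject classifications.** 62L20, 60K25, 60F05, 90B15

## 1 Introduction

The main attraction of infinitesimal perturbation analysis (IPA) is that one sample path yields the derivatives of a performance measure with respect to all parameters at once. The throughput of a closed queueing network was among its first applications; see Ho and Cao [10], and also [3, 7]. Feeding these derivatives to stochastic approximation (SA) while the system runs gives the PARMSR algorithm [18]. It appears well suited to large networks, where finite differences need a run for each parameter and regeneration is very rare.

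Tang, L'Ecuyer, and Chen [19] proved central limit theorems for PARMSR in the $GI/GI/1$ queue. They found that, for a given budget and optimal step sizes, the number $L$ of customers between updates does not affect the limit. They ended by asking what happens in networks with many nodes. General convergence results and limit theorems are given in [6, 13, 20], and finite-time bounds in [5, 15]. These treat a fixed system, and their constants do not reveal the effect of its size. Pathwise gradients have recently been used to control large networks [4], with a variance analysis for the $M/M/1$ queue. We know of no published lower bound on the variance of IPA in terms of the size of a closed network.

In this paper we address the question for closed networks. Let $N_n$ be the number of service completions used to compute the $n$th iterate $\theta_n\in\mathbb R^K$, and let $\theta^0$ be the optimizer. Under conditions (A1)–(A3) below, we show that

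$$\sqrt{N_n}\,(\theta_n-\theta^0)\xrightarrow{d}\mathcal N(0,S),\tag{1.1}$$

where $S$ does not depend on $L$. We call $\kappa^2=\operatorname{tr}S/K$ the variance constant per parameter. Each node supplies about $N_n/K$ service times, so one would hope for $\kappa^2$ of order $K$.

Our main results show that PARMSR does much worse. In exponential networks with utilizations bounded away from one, $\kappa^2\ge cmK$, which is of order $K^2$ when the population is proportional to the number of nodes. This is so even on the complete graph, where the network reaches equilibrium quickly. The cause is that the IPA estimator is the occupation time of a single line of services. However many servers work in parallel, it carries at least as much noise as one such line. We prove an inequality to this effect for general service times. We also show, for a class of exponential networks, that a short memory removes the loss up to logarithmic factors.

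Several ingredients are classical. The propagation and eventual realization of perturbations are described in [3, 10]. We use the time reversal of Jackson networks [11], and the second-class particle of interacting particle systems [16]. Our mixing estimate uses path coupling [2]; see [9] for related results on such networks. Limiting the memory of a gradient estimator is a familiar device for likelihood ratio methods [1].

Section 2 formulates the algorithm and states the central limit theorem. Section 3 gives the lower bounds, and Section 4 the comparison with a short-memory algorithm. Section 5 concludes. The proofs are in the appendix.

## 2 The PARMSR Algorithm Updated After Every $L$ Completions in a Closed Network

There are $K\ge2$ first-come-first-served single-server nodes with unlimited waiting room, and $m\ge1$ customers. A customer leaving node $i$ goes to node $j$ with probability $p_{ij}$. The matrix $P=(p_{ij})$ is irreducible, has zero diagonal, and has stationary probability vector $v$.

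The parameter $\theta$ ranges over a compact box $D\subset\mathbb R^K$. A service started at node $i$ under $\theta$ lasts $e^{\theta_i}\xi$, where the law of $\xi$ depends on $i$. The variables $\xi$ and the routing decisions are all independent. Unless stated otherwise, the network starts in a fixed configuration with fresh services.

Let $\lambda(\theta)$ be the long-run number of completions per unit time in the whole network, and put $\tau=1/\lambda$. The goal is to minimize

$$J(\theta)=-\log\lambda(\theta)+\Psi(\theta),\qquad \Psi(\theta)=\frac1K\sum_{i=1}^K\psi_i(\theta_i).$$

For example, $\psi_i(\theta_i)=e^{-\theta_i}$ charges for the speed of each server.

Every service other than an initial one is started by the completion of another service, called its *parent*. The parent is either the preceding service at the same node, or the service that sent a customer to the idle node. A service and its ancestors form its *line*. By the perturbation propagation rule, the gradient of the completion time of a service of length $x$ at node $i$ is that of its parent plus $xe_i$, where $e_i$ is the $i$th unit vector.

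Let $T_k$ be the time of the $k$th completion in the network and $G_k$ the vector computed by this rule, with $T_0=0$ and $G_0=0$. Thus $G_k$ lists the time that the corresponding line has spent at each node. The PARMSR algorithm is

$$f_{n+1}=\frac1L\Big[G_{(n+1)L}-G_{nL}+(T_{(n+1)L}-T_{nL})\nabla\Psi(\theta_n)\Big],\tag{2.1}$$

$$\theta_{n+1}=\Pi\Big(\theta_n-\frac{B f_{n+1}}{n+1}\Big),\qquad\theta_0\in D.\tag{2.2}$$

Here $B$ is a symmetric positive definite gain matrix, and $\Pi$ is the projection on $D$ in the norm $(x^TB^{-1}x)^{1/2}$. Services started at the $k$th completion use $\theta_{\lfloor k/L\rfloor}$. The vector $f_{n+1}$ estimates $f(\theta_n)$, where $f=\tau\nabla J$. The budget is $N_n=nL$.

We introduce the following conditions, in which $A\ge1$ is a constant.

**(A1).** $1/(AK)\le v_i\le A/K$ for all $i$.

**(A2).** The service times have Lipschitz hazard rates. For all $\theta\in D$, these take values in an interval $[r_-,r_+]\subset[1/A,A]$. The sides of $D$ have length at most $A$. Each $\psi_i$ is smooth, with $|\psi_i'|\le A$ and $1/A\le\psi_i''\le A$.

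**(A3).** There is an interior point $\theta^0$ of $D$ such that $(\theta-\theta^0)^T\nabla J(\theta)>0$ for all other $\theta\in D$. Moreover, $\nabla J(\theta)=M(\theta-\theta^0)+O(|\theta-\theta^0|^2)$, with $M$ symmetric positive definite.

Condition (A1) holds for every doubly stochastic $P$. Condition (A2) allows hyperexponential service times, for example, but not deterministic ones. For exponential service, $J$ is smooth and strongly convex (Lemma 6.4), so (A3) only requires the minimizer to be interior.

Now fix $\theta$. Let $G(t)$ list the time spent at each node during $[0,t]$ by the line of the service in progress at time $t$ at the lowest-numbered busy node. Lemma 6.1 shows that

$$\frac{G(t)}t\to\gamma(\theta)\triangleq\nabla\log\tau(\theta)\quad\text{a.s.},\qquad \frac{\operatorname{Cov}G(t)}t\to\Gamma(\theta)\tag{2.3}$$

for a matrix $\Gamma(\theta)$. In statements about the algorithm, $\lambda$, $\tau$ and $\Gamma$ are evaluated at $\theta^0$. We call $B$ *admissible* if all eigenvalues of $\Lambda=\tau BM$ exceed $1/2$.

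**Theorem 2.1** *Suppose that (A1)–(A3) hold and $B$ is admissible. Then, for every $L\ge1$, $\theta_n\to\theta^0$ a.s. and (1.1) holds, where $S$ is the solution of*

$$(\Lambda-I/2)S+S(\Lambda-I/2)^T=\tau B\Gamma B.\tag{2.4}$$

*Furthermore, $S\succeq S^*\triangleq\lambda M^{-1}\Gamma M^{-1}$, with equality for $B=(\tau M)^{-1}$.*

The invariance in $L$ found in [19] therefore extends to closed networks. It follows that no choice of $L$ or $B$ can compensate for a large $\Gamma$.

## 3 The Variance Constant in a Network with Many Nodes

From now on, $c$ and $C$ denote positive constants that depend only on $A$ and on the number $\rho$ introduced below. In particular, they do not depend on $K$, $m$ or $P$.

We say that a line *hops* from $i$ to $j\ne i$ when a service on it at node $i$ is the parent of a service on it at node $j$. Let $h_{ij}$ be the long-run number of such hops per unit time on the line that defines $G(t)$, and let $h=\sum_{i,j}h_{ij}$.

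**Theorem 3.1** *Suppose that (A1) and (A2) hold, and fix $\theta\in D$. There are numbers $0\le w_{ij}\le h_{ij}$, with $\sum w_{ij}\ge h/2$, such that*

$$\Gamma\succeq c\,e^{-C/h}\sum_{i,j}w_{ij}(e_i-e_j)(e_i-e_j)^T.\tag{3.1}$$

*In particular, $\operatorname{tr}\Gamma\ge c\,h\,e^{-C/h}$.*

At the optimum, $\gamma=-\nabla\Psi$, so the squared length of the gradient being estimated is at most $A^2/K$. Theorem 3.1 says that the total variance of the estimator does not shrink with $K$, as long as $h$ stays bounded below. We verify this under each of the following conditions, where $\rho<1$ is a constant.

**(B1).** The service times are exponential, and every utilization at $\theta^0$ is at most $\rho$.

**(B2).** The network is cyclic, and every utilization at $\theta^0$ is at most $\rho$.

**(B3).** $m\max_{i,j}p_{ij}\le r_-/(4r_+)$.

Condition (B1) adds no restriction on the topology. Conditions (B2) and (B3) add none on the service times. Condition (B3) allows $m$ to be proportional to $K$ when the $p_{ij}$ are of order $1/K$.

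The optimality equation at node $i$ is $K\gamma_i(\theta)+\psi_i'(\theta_i)=0$, and its left side is $K\partial_iJ(\theta)$. By Theorem 2.1, the limiting variance of $\sqrt{N_n}\,K\partial_iJ(\theta_n)$, averaged over $i$, is $\kappa_\nabla^2=K\operatorname{tr}(MSM)$.

**Theorem 3.2** *Suppose that (A1)–(A3) and one of (B1)–(B3) hold. Let $\beta$ be the mean number of busy servers at $\theta^0$. Then $\operatorname{tr}\Gamma\ge c$ and, for every $L$ and every admissible $B$,*

$$\kappa_\nabla^2\ge c\,\beta K.$$

*If (B3) holds and the network starts with at most one customer per node, then also, for every fixed $\theta\in D$,*

$$\operatorname{tr}\operatorname{Cov}\big(G(t)/t\big)\ge c/t\qquad\text{for all }t\ge C\log K.\tag{3.2}$$

By (3.2), the estimator $G(t)/t$ at $\theta^0$ needs a run of duration at least of order $K$ to reach a fixed relative mean square error. In the exponential case we can also control $M$, and so bound the error in the parameters themselves.

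**Theorem 3.3** *Suppose that (A1)–(A3) and (B1) hold. Then, for every $L$ and every admissible $B$,*

$$\kappa^2\ge c\,mK.\tag{3.3}$$

*This order cannot be improved. If $p_{ij}=1/(K-1)$ for $i\ne j$, the variables $\xi$ are standard exponential, $\psi_i(\theta_i)=e^{-\theta_i}$, $K\ge8$ and $m\le K/4$, then the optimal gain gives $\kappa^2\le CmK$.*

The proof identifies the estimator exactly. In an exponential network read backward in time, the line is the path of one customer who has lower priority than the other $m-1$. IPA estimates the gradient by recording where this customer spends its time.

## 4 Comparison with an Algorithm That Discards Its Perturbations

Over a short interval, the lines of different servers are mostly distinct, and one can average over them. Over a long interval they merge. This suggests propagating perturbations only for as long as is needed to remove the bias.

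Let $\ell_n=\log(K(n+1))$ and $t_n=b\ell_n^2$. Iteration $n$ runs the network for $2t_n$ time units under $\theta_n$, continuing from its current state. In this section a change of speed also applies to the services in progress.

At the middle of the period, label each service in progress with the number of its node. Thereafter, let each new service inherit the label of its parent. At the end of the period, let $\widehat\gamma_{n+1,i}$ be the fraction of the busy servers that carry label $i$. This is the IPA estimate of their average delay caused by a unit delay at node $i$. The update is

$$\theta_{n+1}=\Pi_0\Big(\theta_n-\frac{aK}{n+1}\big(\widehat\gamma_{n+1}+\nabla\Psi(\theta_n)\big)\Big),\tag{4.1}$$

where $\Pi_0$ is the Euclidean projection on $D$. The estimator uses neither the service distributions nor $P$, and takes a bounded number of operations per completion.

Let $\tilde p_{ij}=v_jp_{ji}/v_i$ be the reversed routing probabilities. We need one more condition.

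**(A4).** The service times are exponential, and initially there is at most one customer per node. For all $i\ne j$,
$$1/(AK)\le p_{ij}\le A/K,\qquad m\max(p_{ij},\tilde p_{ij})\le r_-/(4r_+).$$

**Theorem 4.1** *Suppose that (A1)–(A4) hold. There is a constant $b_0$, depending only on $A$, such that for $a\ge A$ and $b\ge b_0$ the algorithm (4.1) satisfies*

$$\frac1K\,\mathrm E|\theta_n-\theta^0|^2\le C'\,\frac{K\log^4(K(n+1))}{\mathrm EN_n}\qquad\text{for all }n\ge2.$$

*Here $N_n$ is the number of completions in the first $n$ periods, and $C'$ depends only on $A$, $a$ and $b$.*

Condition (A4) implies (B1), with $\rho=1/4$, and (B3). So all the lower bounds of Section 3 apply to the same networks. When $m$ is proportional to $K$, PARMSR has a variance constant at least of order $K^2$. By contrast, (4.1) reaches any fixed accuracy after a number of services per node that is polylogarithmic in $K$.

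The two statements are of different kinds. The bound (3.3) concerns the limit $n\to\infty$, while Theorem 4.1 holds for every $n\ge2$ and contains a logarithm that eventually dominates when $K$ is fixed. Our finite-time lower bound (3.2) concerns the IPA estimator and not the iterates (2.2).

## 5 Conclusion

For the closed networks considered here, the update frequency does not affect the limit law of PARMSR, but the size of the network does. Under each of (B1)–(B3), the lower bound carries an extra factor of the order of the number of busy servers. The memory of the estimator is thus a design choice in its own right. In a single queue, carrying perturbations over between iterations is what allows fixed-length periods [14]. In a large closed network, carrying them over indefinitely reduces the estimator to one line.

Two extensions remain open. One is a lower bound on $h$ for general service times and general routing together, assuming only that the utilizations are bounded away from one. The other is a version of Theorem 4.1 for non-exponential service, heavier loads, or sparse routing.

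## 6 Appendix

Call a completion a *regeneration* if all $m$ customers are at node 1 just before it. Only one service is then in progress, so every later service descends from it. A *cycle* runs from one regeneration to the next, and includes the routing decision at its start. For a cycle, let $\eta$ be the number of completions, $\zeta$ the duration, and $G^{\rm cy}$ the increment of $G_k$.

In Lemma 6.1 and the proof of Theorem 2.1 only, constants may depend on the network, $B$ and $L$.

**Lemma 6.1** *Assume (A2). Given the past, $\eta$ and $\zeta$ have uniformly exponential tails, both for fixed $\theta$ and under (2.2). For fixed $\theta$, (2.3) holds with*

$$\tau=\frac{\mathrm E\zeta}{\mathrm E\eta},\qquad \nabla\tau=\frac{\mathrm EG^{\rm cy}}{\mathrm E\eta},\qquad \Gamma=\frac{\operatorname{Cov}(G^{\rm cy}-\gamma\zeta)}{\mathrm E\zeta}.$$

*The hop rates exist a.s. and in mean, and $h>0$. The moments of $(\eta,\zeta,G^{\rm cy})$ are Hölder continuous of order $3/4$ in $\theta$.*

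**Proof.** Given the past, each busy server is the next to finish with probability at least $1/(A^2K)$. Moving the customers to node 1 one at a time produces a regeneration within $mK+1$ completions, with probability bounded below. The times between completions are dominated by exponential variables of mean $A$. This proves the tail bounds, and the same bounds hold for the time until the first regeneration.

For fixed $\theta$ the cycles are i.i.d., and a line hops during a cycle with positive probability. The renewal-reward theorem and Wald's second-moment identity give the stated limits, with $\gamma=\mathrm EG^{\rm cy}/\mathrm E\zeta$.

By (A2), the law of a service time is Lipschitz in $\theta$ in total variation. Coupling the services one at a time, we can make the cycles under $\theta$ and $\theta'$ agree except with probability $O(|\theta-\theta'|)$. Hölder's inequality gives the last assertion.

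It remains to identify $\nabla\tau$, for which we use the usual argument [7]. Attach to each node its own sequences of variables $\xi$ and of routing decisions. Completion times are built from the service times by sums, maxima and order statistics. Hence $T_k$ is Lipschitz in $\theta$, with gradient $G_k$ and $|G_k|_1=T_k$. Therefore $\mathrm ET_k(\theta')-\mathrm ET_k(\theta)$ is the integral of $\mathrm EG_k$ along the segment from $\theta$ to $\theta'$. Divide by $k$ and use bounded convergence and the continuity of $\mathrm EG^{\rm cy}/\mathrm E\eta$. □

**Proof of Theorem 2.1:**

(i). Put $\vartheta_k=\theta_{\lfloor k/L\rfloor}$ and
$$y_{k+1}=G_{k+1}-G_k+(T_{k+1}-T_k)\nabla\Psi(\vartheta_k).$$
Within a cycle, $|G_{k+1}-G_k|\le2\zeta$. By Lemma 6.1 and the Borel-Cantelli lemma, the cycle containing completion $k$ has $\eta+\zeta=O(\log k)$ a.s. Thus $y_k=O(\log k)$, and the parameter varies by $O(k^{-1}\log^2k)$ during this cycle.

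Along with the $j$th cycle, construct a *frozen* cycle whose parameter stays at the value $\vartheta^{(j)}$ in force at its start. Use the same routing and couple corresponding service times maximally until the first disagreement, then continue independently. The conditional probabilities of disagreement, summed over the first $N$ completions, are $O(\log^3N)$ a.s. By Lévy's extension of the Borel-Cantelli lemma, so is the number of cycles with a disagreement.

Using the variables of the $j$th frozen cycle, define
$$Z_j=G^{\rm cy}+\zeta\nabla\Psi(\vartheta^{(j)})-\eta f(\vartheta^{(j)}).$$
By Lemma 6.1, these are martingale differences with bounded conditional moments of all orders. Let $W_N$ be their sum over the cycles begun before completion $N$, and let $E_n=\sum_{l<n}(f_{l+1}-f(\theta_l))$. Each disagreeing or incomplete cycle contributes an error $O(\log N)$. Replacing $\vartheta_k$ by $\vartheta^{(j)}$ in $f$ and $\nabla\Psi$ contributes $O(N^{1/4}\log^2N)$ in total. Hence

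$$E_n=L^{-1}W_{nL}+o(\sqrt n)\quad\text{a.s.}\tag{6.1}$$

Also, $\mathrm E|W_N|^2=O(N)$ and $W_N=O(\sqrt N\log N)$ a.s.

(ii). Summation by parts shows that $\sum_n(f_{n+1}-f(\theta_n))/(n+1)$ converges a.s. Under this noise condition, and with $f$ continuous, a projected SA recursion converges to the globally asymptotically stable point of its projected differential equation [12, Section 5.3]. By (A3), this point is $\theta^0$, with Lyapunov function $(\theta-\theta^0)^TB^{-1}(\theta-\theta^0)$. So $\theta_n\to\theta^0$, and the projection is inactive after some finite time $n_1$.

The conditional covariance of $Z_j$ now tends to $\Gamma\,\mathrm E\zeta$, and the number of cycles per completion tends to $1/\mathrm E\eta$. By (6.1) and the martingale functional central limit theorem [8], the process $n^{-1/2}E_{\lfloor nu\rfloor}$ converges in law to a Brownian motion $Z(u)$ with covariance $\tau\Gamma/L$.

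(iii). Put $x_n=\theta_n-\theta^0$ and $\Phi_{n,l}=\prod_{k=l}^{n-1}(I-(\Lambda-I)/k)$. By admissibility, $\|\Phi_{n,l}\|=O((n/l)^{1/2-\omega})$ for some $\omega\in(0,1/2)$. Solving the recursion satisfied by $nx_n+BE_n$ gives

$$nx_n=-BE_n+\sum_{l=n_1}^{n-1}\Phi_{n,l+1}\Big[\frac{(\Lambda-I)BE_l}{l}+O(|x_l|^2)\Big]+O(n^{1/2-\omega}).\tag{6.2}$$

Since $x_l\to0$, we can enlarge $n_1$ so that the quadratic terms contribute at most $\frac12\max_{l\le n}\sqrt l\,|x_l|$ to $\sqrt n\,|x_n|$. It follows that $x_n=O(n^{-1/2}\log n)$. The quadratic terms in (6.2) are therefore $o(\sqrt n)$, and so is the contribution of the remainder in (6.1). The terms in $W_{lL}$ with $l\le\epsilon n$ contribute $O(\epsilon^\omega\sqrt n)$ in mean. Consequently,

$$\sqrt n\,x_n\xrightarrow{d}-BZ(1)+\int_0^1u^{\Lambda-I}(\Lambda-I)BZ(u)\frac{du}u=-\int_0^1u^{\Lambda-I}B\,dZ(u).$$

The limit has covariance $S/L$, which proves (1.1). Finally, $S-S^*$ solves (2.4) with the right side replaced by the positive semidefinite matrix $(B-(\tau M)^{-1})\,\tau\Gamma\,(B-(\tau M)^{-1})$. □

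For the next two lemmas, fix $\theta$ and divide $[0,t]$ into cells of equal length $\delta\le1$. A completion at node $i$ whose customer goes to $j$ has the *mark* $(i,j)$. It is *free* if no other completion in its cell has a mark containing $i$ or $j$.

**Lemma 6.2** *Assume (A2), and let $F_{ij}(t)$ be the number of hops from $i$ to $j$ that the line defining $G(t)$ makes at free completions. Then*

$$\operatorname{Cov}G(t)\succeq c\,\delta^2\sum_{i,j}\mathrm EF_{ij}(t)\,(e_i-e_j)(e_i-e_j)^T.$$

**Proof.** On the set of feasible trajectories, the marked completion times in $[0,t]$ have a density that is a product of three kinds of factors: a routing probability for each completion, a service density for each completed service, and a survival function for each unfinished service.

The *depth* of a completion is the number of services on its line. Fix a parity, and call a completion *selected* if it is free and its depth has that parity. Let $\mathcal G$ be generated by the marks and cells of all completions and the exact times of the unselected ones.

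Moving the selected completions within their cells does not change the order of events at any node. It therefore preserves feasibility, the parent relation, the set of selected completions, and the line defining $G(t)$. Hence, given $\mathcal G$, the selected times range over a product of cells.

The completions that start and end a service have depths of opposite parity. So each factor of the density involves at most one selected time, and these times are conditionally independent. Each of them occurs in at most three factors, since a completion ends one service and starts at most two. By (A2), each factor varies over a cell by a ratio of at most $A^2e^A$. Each selected time thus has conditional density at least $A^{-6}e^{-3A}/\delta$ on its cell, and conditional variance at least $A^{-6}e^{-3A}\delta^2/12$.

If the line is at node $i_t$ at time $t$, then
$$G(t)=t\,e_{i_t}+\sum_{\text{hops }i\to j}(\text{time of the hop})\,(e_i-e_j).$$
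Apply $\operatorname{Cov}G(t)\succeq\mathrm E\operatorname{Cov}(G(t)\mid\mathcal G)$, and average over the two parities. □

The line depends on the future of the network, and might favor completions that are not free. The next lemma excludes this by considering all possible lines at once.

**Lemma 6.3** *Assume (A1) and (A2), and let $X(t)$ be the number of completions on the line that are not free. There are $\delta_0$ and $C_1$, depending only on $A$, such that for $\delta\le\delta_0$,*

$$\mathrm EX(t)\le\frac{2(\log K+C_1t)}{\log(1/\delta)}.$$

**Proof.** The completions with mark $(i,j)$ can be obtained by thinning a Poisson process of rate $Ap_{ij}$, with these processes independent. By (A1),
$$\sum_ip_{ij}\le AK\sum_iv_ip_{ij}=AKv_j\le A^2.$$
So the Poisson points whose mark contains a given node have total rate at most $R=A+A^3$.

Regard the Poisson points of a cell as the edges of a multigraph on the nodes. Let $d(i)$ be the number of edges in the component of $i$. Explore this component one node at a time. Each node reveals a number of new edges dominated by an independent Poisson variable of mean $R\delta$. If $d(i)\ge k$, then at least $k$ edges are found within the first $k$ steps. Hence
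$$\mathrm P\{d(i)\ge k\}\le(kR\delta)^k/k!\le(eR\delta)^k.$$

A line that enters the cell at node $i$ leaves it at one of at most $1+d(i)$ nodes. Within the cell it has at most $d'(i)=d(i)I_{[d(i)\ge2]}$ completions that are not free. If $eR\sqrt\delta\le1/2$, then
$$\mathrm E\big[(1+d(i))\delta^{-d'(i)/2}\big]\le1+eR\delta+\sum_{k\ge2}(k+1)(eR\sqrt\delta)^k\le1+C_1\delta.$$

Sum over all possible sequences of positions at the cell boundaries, using the independence of the Poisson points in different cells. This gives
$$\mathrm E\,\delta^{-X(t)/2}\le K(1+C_1\delta)^{t/\delta}\le Ke^{C_1t}.$$
Jensen's inequality completes the proof. □

**Proof of Theorem 3.1:**

Take $\delta=\delta_0e^{-4C_1/h}$. By Lemma 6.3, $\limsup\mathrm EX(t)/t\le h/2$. Let $w_{ij}$ be the limits of $\mathrm EF_{ij}(t)/t$ along a common subsequence. Then $w_{ij}\le h_{ij}$ and $\sum w_{ij}\ge h/2$, and (3.1) follows from Lemma 6.2. □

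For exponential service, we use the following facts [11]. Let $y_i$ be $v_i$ times the mean service time at node $i$. The stationary law of the queue-length vector $q$ is $\pi_m(q)=\prod_iy_i^{q_i}/g(m)$, where $g(m)$ is a normalizing constant. The throughput is $\lambda_m=g(m-1)/g(m)$, and the utilizations are $U_i(m)=y_i\lambda_m$. Moreover,

$$\pi_m\{q_i\ge k\}=U_i(m)U_i(m-1)\cdots U_i(m-k+1).\tag{6.3}$$

In reversed time, the stationary process is a network with the same service rates and routing $(\tilde p_{ij})$. We also use the theorem of Shanthikumar and Yao [17] that $\lambda_m$ is nondecreasing and concave in $m$, with $\lambda_0=0$.

**Lemma 6.4** *Let the service times be exponential and the network stationary.*

*(a) Read backward in time from a busy node, a line is the position $I$ of a tagged customer with lowest preemptive priority in the reversed network. The chain $(q,I)$ has a unique stationary law, under which $I$ has distribution $\gamma$.*

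*(b) $h=\lambda_m-\lambda_{m-1}$, and $\sum_ih_{ij}=\sum_ih_{ji}=v_jh$ for every $j$.*

*(c) $\log\tau$ is convex in $\theta$.*

*(d) If all utilizations are at most $\rho$, then the stationary law in (a) satisfies $\mathrm Eq_I\le C$, and $\operatorname{tr}\nabla^2\log\tau\le C$.*

**Proof.** Going backward, a line stays at node $j$ until the start of the current busy period. It then moves to the node that sent the first customer of that period. In reversed time, this means that it leaves $j$ exactly when $j$ empties, together with the last customer. This is the motion of a customer with lowest priority. The other customers, whom we call *ordinary*, form by themselves a network of population $m-1$.

The state with all customers at node 1 is accessible from every state, so the stationary law is unique. By (2.3), $I$ has distribution $\gamma$ under it. This proves (a).

Under the stationary law, $q$ has distribution $\pi_m$ and $q-e_I$ has distribution $\pi_{m-1}$. By (6.3), for $1\le k\le m$,

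$$\begin{aligned}\mathrm P\{I=i,\ q_i=k\}&=\pi_m\{q_i\ge k\}-\pi_{m-1}\{q_i\ge k\}\\&=\big(U_i(m)-U_i(m-k)\big)\prod_{l=1}^{k-1}U_i(m-l).\end{aligned}\tag{6.4}$$

Take $k=1$ and multiply by the service rate. The tagged customer leaves node $i$, and hence also enters it, at rate $v_i(\lambda_m-\lambda_{m-1})$. This proves (b).

The ratio $\tau=g(m)/g(m-1)$ is also the mean time between departures from a node in the cyclic network with mean service times $y_i$. There, departure times are maxima of sums of service times, and so are log-convex in $\theta$. Expectations and limits preserve log-convexity, which proves (c).

By concavity, $U_i(m)-U_i(m-k)\le kU_i(m)/m$. Since $\sum_iU_i(m)\le m$, (6.4) gives $\mathrm P\{q_I=k\}\le k\rho^{k-1}$, so $\mathrm Eq_I\le C$. The Hessian of $\log g(m)$ in $\theta$ is the covariance matrix of $q$ under $\pi_m$. The means of the $q_i$ increase with $m$, and therefore
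$$\operatorname{tr}\nabla^2\log\tau\le\sum_i\big(\pi_m(q_i^2)-\pi_{m-1}(q_i^2)\big)=\mathrm E[2q_I-1]\le C.\qquad\square$$

**Lemma 6.5** *Assume (A1), (A2) and one of (B1)–(B3). Then $h\ge c$ at $\theta^0$.*

**Proof.** (i). Assume (B1), and put $\sigma=1-\rho$. Consider any population $m'\ge m$ with $\lambda_{m'}\le(1+\sigma)\lambda_m$. Its utilizations are at most $1-\sigma^2$. Summing (6.3) over $i$ and $k$ gives
$$m'\le\sigma^{-2}\sum_iU_i(m')\le2A\lambda_m/\sigma^2.$$
Take the largest such $m'$. By concavity,
$$h\ge\frac{\lambda_{m'+1}-\lambda_m}{m'+1-m}\ge\frac{\sigma\lambda_m}{m'}\ge\frac{\sigma^3}{2A}.$$

(ii). Assume (B2). Let $(i,k)$ denote the $k$th service at node $i$, and let $m_i$ be the initial queue length there. On a line, the successor of $(i,k)$ is either $(i,k+1)$ or, at a hop, $(i+1,k+m_{i+1})$. A line is thus a path in a fixed graph whose vertices carry independent service times. Their means are at most $\min(A,\rho K/\lambda)$.

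Suppose that $h<\epsilon\le1$. Each node completes $\lambda t/K+o(t)$ services by time $t$. Hence, a.s. for large $t$, the line has at most $\epsilon t$ hops and at most $(\lambda/K+2\epsilon)t\le(A+2)t$ services. The durations of these services add up to at least $t$.

For large $t$, there are at most $\exp(C\epsilon\log(2/\epsilon)t)$ paths satisfying these two bounds. The mean duration of each is at most $(\rho+2A\epsilon)t$. If $2A\epsilon\le(1-\rho)/2$, Bernstein's inequality shows that a given path has duration at least $t$ with probability at most $e^{-ct}$. For a small enough $\epsilon$, depending only on $A$ and $\rho$, the union bound gives a contradiction.

(iii). Assume (B3). The arrival intensity at each node is then always at most $r_-/4$. For a busy node $i$, let $H_i$ be the number of hops on the line of its current service. Define
$$V=\sum_{i\text{ busy}}2^{q_i}8^{-H_i}.$$
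Consider one term $u$ of this sum. An arrival at its node adds $u$ to $V$. A completion at its node removes at least $u/2$ and, if the destination is idle, creates a new term of size at most $u/8$. The drift of $V$ is therefore at most $(1/4-3/8)r_-V$.

Let $H(t)$ be the number of hops on the line defining $G(t)$. Then $\mathrm E\,8^{-H(t)}\le V(0)e^{-r_-t/8}$. By Jensen's inequality, for every $\theta\in D$,

$$\mathrm EH(t)\ge\frac{r_-t/8-\log V(0)}{\log8}.\tag{6.5}$$

Divide by $t$ and let $t\to\infty$. □

**Proof of Theorem 3.2:**

Theorem 3.1 and Lemma 6.5 give $\operatorname{tr}\Gamma\ge c$. By Theorem 2.1, $MSM\succeq\lambda\Gamma$. Since $\lambda\ge\beta/A$, we obtain $\kappa_\nabla^2\ge c\beta K$.

For (3.2), note that $V(0)\le2K$ in (6.5). So $\mathrm EH(t)\ge ct$ for $t\ge C\log K$. By Lemma 6.3, there is $\delta_1$, depending only on $A$, such that $\mathrm EX(t)\le\frac12\mathrm EH(t)$ for these $t$ whenever $\delta\le\delta_1$. Choose $\delta\in[\delta_1/2,\delta_1]$ with $t/\delta$ an integer, and apply Lemma 6.2. □

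**Proof of Theorem 3.3:**

(i). Let $\Delta$ be the right side of (3.1). Lemma 6.5 gives $\operatorname{tr}\Delta\ge c$. The matrix $\Delta$ is a weighted graph Laplacian, so its norm is at most twice its largest diagonal entry. By Lemma 6.4, the hop rate is a jump rate of the tagged customer, so $h\le A$. Part (b) of that lemma and (A1) then give $\|\Delta\|\le C/K$. Part (d) and (A2) give $\operatorname{tr}M\le C$.

Let $(\nu_k,u_k)$ be the eigenvalues and orthonormal eigenvectors of $M$. For $s>0$, at most $CK/s$ eigenvalues exceed $s/K$. Hence
$$\operatorname{tr}(M^{-1}\Gamma M^{-1})\ge\sum_{\nu_k\le s/K}\frac{u_k^T\Delta u_k}{\nu_k^2}\ge\frac{K^2}{s^2}\Big(c-\frac{C^2}s\Big).$$
Taking $s=2C^2/c$ and using $S\succeq S^*$, we get $\kappa^2\ge c\lambda K$. By (6.3), $m\le\beta/(1-\rho)\le A\lambda/(1-\rho)$. This proves (3.3).

(ii). In the symmetric example, $\theta^0=0$ and $\gamma_i=1/K$. Let $(q(s),I_s)$ be the stationary chain of Lemma 6.4, and let $I'$ be an independent uniform node. Then
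$$\operatorname{tr}\Gamma=2\int_0^\infty\big(\mathrm P\{I_s=I_0\}-\mathrm P\{I_s=I'\}\big)\,ds.$$
The event $I'=I_0$ contributes nothing. Otherwise, let $\sigma_0$ be the first time at which nodes $I_0$ and $I'$ are both empty. Exchanging these nodes preserves the dynamics and the state at time $\sigma_0$, so later times contribute nothing either.

Before $\sigma_0$, the total content of the two nodes has drift at most $(2m-K+2)/(K-1)\le-1/4$. Therefore
$$\operatorname{tr}\Gamma\le8\,\mathrm E[q_{I_0}(0)+q_{I'}(0)]\le C$$
by Lemma 6.4(d). By Lemma 6.4(c) and (A2), $\|M^{-1}\|\le AK$. Since $\lambda\le m$, we conclude that $\operatorname{tr}S^*/K\le CmK$. □

Under (A4), for either routing matrix and even with changing parameters, each queue is dominated by an $M/M/1$ queue with load $1/4$. Thus, at any fixed time $s$,

$$\mathrm P\{q_i(s)>q_i(0)+x\}\le4^{-x}.\tag{6.6}$$

The same bound holds for $\mathrm P\{q_i>x\}$ in steady state.

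**Lemma 6.6** *Assume (A1), (A2) and (A4), fix $\theta$, and let $\ell\ge\log K$. Consider the network with either routing matrix, with or without a tagged customer of lowest priority. Start it from any state with all queue lengths at most $10\ell$. There is $b_0$, depending only on $A$, such that at all times $t\ge b_0\ell^2$ its law is within $Ce^{-2\ell}$ of the stationary law in total variation.*

**Proof.** First take two copies that have the same ordinary customers, with queue lengths at most $20\ell$, and whose tagged customers are at different nodes. Move the ordinary customers identically. Let $Y$ be the total number of ordinary customers at the two current positions of the tagged ones.

When $Y=0$, both tagged customers are in service. By (A4), which forces $K\ge5$, we can make them jump together to a common node at rate at least $c$. Once together, they stay together. In this state the drift of $Y$ is at most $r_-$.

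When $Y>0$, ordinary departures contribute at most $-r_-$ to the drift of $Y$, and ordinary arrivals at most $r_-/2$. At most one tagged customer can jump. It finds on average at most $r_-/(4r_+)$ customers at its destination, and so contributes at most $r_-/4$. The drift is thus at most $-r_-/4$.

It follows that, for a large enough constant $C_2$, the function equal to $Y+C_2$ before the meeting and to $0$ afterwards has drift at most $-r_-/4$ until the meeting. Hence, from any state with queue lengths at most $30\ell$, the tagged customers meet within time $C\ell$ with probability at least $1/2$. Apply this to $\lceil5\ell\rceil$ successive intervals, using (6.6) at the start of each. The copies then agree by time $C\ell^2$, except with probability $Ce^{-3\ell}$.

Now take any two untagged configurations with queue lengths at most $10\ell$. They are joined by at most $m\le e^\ell$ moves of one customer, through configurations satisfying the same bound. For each move, regard the moved customer as tagged and apply the preceding coupling. The triangle inequality and the stationary form of (6.6) prove the lemma without a tagged customer.

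With a tagged customer, first use this result to couple the ordinary customers with those of a stationary copy at time $C\ell^2$. By (6.6), the queue lengths are then at most $20\ell$, except with probability $Ce^{-2\ell}$. Then couple the two tagged customers as above. □

**Proof of Theorem 4.1:**

Here constants may also depend on $a$ and $b$. Write $\ell=\ell_n$, and let $\mathcal F_n$ be the history up to the start of iteration $n$. By (6.6), all queue lengths at that time are at most $10\ell$, except with probability $Ce^{-2\ell}$. By Lemma 6.6, we may therefore replace the second half of the period by a stationary path under $\theta_n$, at the cost of an event of probability $Ce^{-2\ell}$.

Choose a busy server uniformly at the end of this stationary path. Given the path, its label has distribution $\widehat\gamma_{n+1}$. By Lemma 6.4(a), the label is the position of the tagged customer after $t_n$ units of reversed time. A second application of Lemma 6.6 gives

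$$\mathrm E\,\big|\mathrm E[\widehat\gamma_{n+1}\mid\mathcal F_n]-\gamma(\theta_n)\big|_1\le Ce^{-2\ell}.\tag{6.7}$$

Next, $\mathrm E|\widehat\gamma_{n+1}|^2$ is the probability that two independently chosen busy servers carry the same label. Except with probability $Ce^{-2\ell}$, at least $m/(10\ell)$ servers are busy, and the two choices then coincide with probability at most $10\ell/m$. In reversed time, lines at distinct nodes can meet only through a transfer between those two nodes. Such transfers occur at rate at most $C/K$. Since $m\le K$,

$$\mathrm E|\widehat\gamma_{n+1}|^2\le\frac{10\ell}m+\frac{Ct_n}K+Ce^{-2\ell}\le\frac{C\ell^2}m.\tag{6.8}$$

By Lemma 6.4(c) and (A2),
$$(\theta-\theta^0)^T\nabla J(\theta)\ge\frac{|\theta-\theta^0|^2}{AK},\qquad|\theta-\theta^0|_\infty\le A,\qquad|\nabla\Psi(\theta)|^2\le\frac{A^2}K.$$
Put $\varepsilon_n=\mathrm E|\theta_n-\theta^0|^2$. Expand the square in (4.1), and use (6.7), (6.8), $a\ge A$ and the nonexpansiveness of $\Pi_0$. For $n\ge1$, this gives
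$$\varepsilon_{n+1}\le\Big(1-\frac2{n+1}\Big)\varepsilon_n+\frac{CK^2\ell_n^2}{m(n+1)^2}.$$
Multiplying by $n(n+1)$ and summing yields $\varepsilon_n\le CK^2\ell_n^2/(mn)$ for $n\ge2$. At most $m$ servers are busy at any time, so $\mathrm EN_n\le Cmn\ell_n^2$. The theorem follows. □
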